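\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\title[on the price of implicit parametrization]{on the price of\\ implicit parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An implicit parametrization turns an arbitrary neural network $\phi$ into a map $\psi_\phi:\R^d\to\R^d$ that obeys a constraint. The model example is $\nabla\phi$, whose Jacobian is always symmetric. Optimal denoisers are also monotone, and we ask whether this can be enforced in the same way. We prove that a deterministic rule that reads $q$ bits from $\phi$ per input, and always yields a monotone map, can memorize only $q^{O(1)}$ random points, however large $\phi$ is. Unless $q=2^{\Omega(d)}$, there are Gaussian mixtures on which it essentially cannot beat a linear filter, although a projection onto a convex set removes almost all the noise. Under a one-sided Lipschitz bound $K$, the optimal $\log q$ is $\Theta(d/K^2)$, up to an additive $O(\log d)$. No complexity assumption is used. Randomness changes the answer: with Monte Carlo evaluation, polynomially many calls to $\phi$ enforce a broad class of constraints, including that of being exactly a Bayes denoiser.
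\end{abstract}
\maketitle

The last item in the discussion of~\citep{saremi} poses a problem. That paper recommends approximating a gradient field by $\nabla\phi$, for an unconstrained ``dual'' network $\phi$, and suggests that other constrained mappings may call for a dual network too. The appeal of $\nabla\phi$ is that three things hold at once. Every $\phi$ satisfies the constraint, every target is approximated by some $\phi$, and the number of calls to $\phi$ does not grow with the size of $\phi$. Which other constraints allow all three?

The first constraint to try comes from the application behind~\citep{saremi}. Let $Y=X+\sigma Z$, with $Z\sim N(0,I_d)$ independent of $X$, and let $\mu$ be the density of $Y$. The Bayes denoiser satisfies~\citep{hatsell,neb}
\[
D(y)=\E[X\mid Y=y]=y+\sigma^2\nabla\log\mu(y),\qquad \nabla D(y)=\sigma^{-2}\operatorname{Cov}(X\mid Y=y).
\]
Its Jacobian is positive semidefinite as well as symmetric, so $D$ is monotone, as are proximal maps and optimal transport maps for the quadratic cost. We study a weaker requirement. For $K\ge1$, a map is \emph{$K$-hypomonotone} if
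\begin{equation}\label{eq:hypo}
\langle\psi(y)-\psi(y'),\,y-y'\rangle\ \ge\ -K\|y-y'\|^2\qquad\text{for all }y,y'.
\end{equation}
This covers monotone maps, $K$-Lipschitz maps and gradients of $K$-weakly convex functions.

We prove that no deterministic construction has all three properties for~\eqref{eq:hypo} at subexponential cost. If it reads $q$ bits per input and is fitted to $q^{O(K^2)}$ samples of a Gaussian law, then even its \emph{training} error stays essentially above the Bayes error of that law (Theorem~\ref{thm:main}, which covers more general laws). The resulting cost $\exp(\Omega(d/K^2))$ has the right exponent (Theorem~\ref{thm:price}). We then show that all three properties are restored once the construction may be evaluated by Monte Carlo (Theorem~\ref{thm:mc}).

In one dimension, monotonicity is obtained by integrating a positive network~\citep{umnn}. In higher dimensions the available constructions restrict the network itself~\citep{icnn,icgn,gradnet}, and the exponential size bounds of~\citep{hertrich} concern specific architectures of that kind. The closest lower bounds we know are for \emph{local filters}, which repair a table of function values so that it becomes order-preserving or Lipschitz~\citep{saks,jha,awasthi,lange}. There the table must be the function itself. The point of a dual network is that it may store something else, such as a potential, so our bound has to hold for every encoding, as in the local proof systems of~\citep{beyersdorff}. The distinction matters: the exponential bound of~\citep{lange} holds for randomized filters, while ours disappears under randomization. Our proof borrows the pairing of cell sampling with hypercontractivity from nearest-neighbor lower bounds~\citep{ptw}. We use it to splice two computations, made with two different networks, into one violation of~\eqref{eq:hypo}.

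Throughout, $\sigma>0$ is fixed. The constants $c,C$ and those in $O(\cdot)$ may depend on $\sigma$ and change from line to line. We write $Q=[-d,d]^d$, and $\|U\|_p=(\E\|U\|^p)^{1/p}$ for a random vector $U$.

{\bf Implicit parametrizations.} Let $\mathcal A$ be a countable set of \emph{addresses}, and call $\phi\in\{0,1\}^{\mathcal A}$ a \emph{table}. An \emph{implicit parametrization of cost $q\ge1$} is a deterministic procedure that, given $y\in\R^d$, reads at most $q$ bits of $\phi$ and returns $\psi_\phi(y)\in\R^d$. Each address, and the output, is a Borel function of $y$ and the bits read so far. There is no bound on the running time or on the size of the table. The parametrization is $K$-hypomonotone if every $\psi_\phi$ is.

A \emph{run} is an input together with the bits read on it. Two runs are \emph{compatible} if they see the same bit at every address that both read. Compatible runs occur on a common table, so in a $K$-hypomonotone parametrization their outputs satisfy~\eqref{eq:hypo}. We use the constraint only in this way.

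\begin{remark}\label{rem:net}\rm
For a dual network, an address names a rational point, an output of the network or one of its partial derivatives, and a binary digit of that number. Networks with a smooth nonpolynomial activation approximate smooth functions together with their derivatives~\citep{pinkus}, so they realize any finite set of prescribed digits. A guarantee of~\eqref{eq:hypo} for all such networks is thus a guarantee for all tables. Differentiation, quadrature, ODE solvers and inner optimization loops are all covered, at finite precision. Precision has to be counted, since one exact real number could encode the whole target.
\end{remark}

{\bf Symmetry alone.} As a baseline, the gradient constraint is cheap in this model, even if it must hold exactly in spite of rounding. The argument is standard.

\begin{proposition}\label{prop:sym}
For $0<\eta<1/2$ there is an implicit parametrization of cost $O(d\log(d/\eta))$ with two properties. Every $\psi_\phi$ is, almost everywhere on $Q$, the gradient of a Lipschitz function. The Bayes denoiser of any law on $Q$ is within $\eta$ of some $\psi_\phi$, uniformly on $Q$.
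\end{proposition}

\begin{proof}[\bf Proof]
Read the table as a function on a grid of mesh $h$, interpolate it linearly on the Freudenthal--Kuhn triangulation, and return the gradient. This uses $d+1$ values. We have $D=\nabla F$, where
\[
F(y)=\sigma^2\log\E\exp\big((\langle X,y\rangle-\|X\|^2/2)/\sigma^2\big),
\]
and both $F$ and $\nabla^2F$ are $O(d^3)$ on $Q$. Store $F$ to accuracy $h^2$. Each partial derivative of the interpolant is a difference quotient along an edge of a simplex containing $y$, so its error is $O(hd^{7/2})$. Take $h$ of order $\eta/d^4$.
\end{proof}

{\bf Monotonicity.} Call a law $P$ on $\R^d$ \emph{regular} if it is centered, has a log-concave density, and satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_P(g^2)\le2\E_P\|\nabla g\|^2$. Examples are $N(0,I_d)$ and the uniform law on $[-1,1]^d$. For $X\sim P$, put
\[
W=X-D(Y),\qquad \mmse(P)=\E\|W\|^2,\qquad \Lambda=1+\sigma^2.
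\]
We need three known facts.

\begin{itemize}
\item[(F1)] $\mmse(P)\le\E\|X\|^2\le d$, and $\E e^{\langle u,X\rangle}\le e^{\|u\|^2/2}$ for all $u$~\citep[Ch.~5]{bgl}.

\item[(F2)] Given $(X,Y)$, one can draw $G$ so that $(Y,G)\sim\mu\otimes N(0,I_d)$ and $\E[\sigma G\mid X,Y]=W$. Indeed, the posterior density is a log-concave function times a Gaussian density of covariance $\sigma^2I_d$. By Harg\'e's inequality~\citep{harge}, the law of $W$ given $Y$ is below $N(0,\sigma^2I_d)$ in the convex order. The measurable form of Strassen's theorem~\citep{leskela} gives the coupling. For Gaussian $P$, simply add independent Gaussian noise to $W$.

\item[(F3)] The score $\nabla\log\mu(y)=-\E[Z\mid Y=y]/\sigma$ is Lipschitz, since $\operatorname{Cov}(X\mid Y)\preceq\sigma^2I_d$. The diffusion
\begin{equation}\label{eq:langevin}
dY_t=\nabla\log\mu(Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mu,
\end{equation}
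is stationary and reversible. The law $\mu$ satisfies the logarithmic Sobolev inequality with $2\Lambda$ in place of $2$. Gross's hypercontractivity theorem~\citep[Ch.~5]{bgl} therefore gives
\[
\E[a(Y_0)b(Y_s)]\le\|a\|_{L^{1+\rho}(\mu)}\|b\|_{L^{1+\rho}(\mu)},\qquad\rho=e^{-s/\Lambda}.
\]
\end{itemize}

Let $S=(X_1,\dots,X_m)$ be an i.i.d.\ sample from a regular $P$. The denoising objective on $S$ is
\[
\mathcal L_S[\psi]=\frac1m\sum_{j=1}^m\E_Z\|X_j-\psi(X_j+\sigma Z)\|^2 .
\]
Fix a parametrization of cost $q$ and any measurable training rule $S\mapsto\phi(S)$. From now on $X=X_J$ with $J$ uniform, $Y=X+\sigma Z$, and $G$ is drawn from $(X,Y)$ as in (F2). The \emph{test run} is the run on input $Y$ with table $\phi(S)$, and $\xi$ is its output. If $\|\xi\|_2<\infty$, expanding $\|W+D(Y)-\xi\|^2$ gives
\begin{equation}\label{eq:identity}
\E\mathcal L_S[\psi_{\phi(S)}]=\mmse(P)+\E\|\xi-D(Y)\|^2-2\sigma\,\E\langle G,\xi\rangle .
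\end{equation}
We must bound the last term. The first step is to reveal the addresses that are read often, and to show that this discloses almost nothing about the test input.

\begin{proposition}[Revealing the popular addresses]\label{prop:pilot}
Let $\delta=m^{-1/4}$. On an enlarged probability space there are a random variable $T$, a pair $(Y_0,G_0)\sim\mu\otimes N(0,I_d)$ independent of $T$, and an event $\mathcal E$ with $\Prob(\mathcal E^c)\le5q\delta$, such that:
\begin{itemize}
\item[(a)] $T$ determines a finite set $V$ of addresses and the bits of $\phi(S)$ on $V$;
\item[(b)] $(Y_0,G_0)=(Y,G)$ on $\mathcal E$;
\item[(c)] $\Prob(\mathcal E\text{ holds and the test run reads }v\mid T)\le\delta$ for every $v\notin V$.
\end{itemize}
\end{proposition}

\begin{proof}[\bf Proof]
Make $\ell=\lceil\sqrt m\,\rceil$ \emph{pilot runs}, which given $S$ are independent copies of the test run. Let $T_0$ list their sample indices and their inputs, and let $T$ consist of $T_0$ and the bits they read. Let $V$ be the set of addresses they read. Then (a) holds.

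Given $T_0$, the points $X_j$ whose indices do not occur in $T_0$ are i.i.d.\ with law $P$, and $T$ takes at most $2^{\ell q}$ values. By independence, the conditional mutual informations between these points and $T$ add up to at most $\ell q$. Pinsker's inequality and Cauchy--Schwarz give
\[
\E\,\mathrm{TV}\big(\mathrm{law}(X_J\mid T),P\big)\le\ell/m+\sqrt{\ell q/m}.
\]
The pair $(Y,G)$ is generated from $X_J$ with fresh randomness, so the same bound holds between its law given $T$ and $\mu\otimes N(0,I_d)$. A maximal coupling, conditional on $T$, produces $(Y_0,G_0)$.

Let $\pi_S(v)$ be the probability, given $S$, that the test run reads $v$. Then $\sum_v\pi_S(v)\le q$. A \emph{miss} is the event that the test run reads some $v\notin V$ with $\pi_S(v)\ge\delta$. Its probability is at most $q(1-\delta)^\ell\le q\exp(-m^{1/4})$. Let $\mathcal E$ be the event that $(Y_0,G_0)=(Y,G)$ and there is no miss. Then
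\[
\Prob(\mathcal E^c)\le2m^{-1/2}+\sqrt{2q}\,m^{-1/4}+qm^{-1/4}\le5q\delta .
\]
Given $(S,T)$, the test run reads $v$ with probability $\pi_S(v)$. If $v\notin V$ and $\pi_S(v)\ge\delta$, doing so is a miss. This proves (c).
\end{proof}

The second step uses the constraint. We move the input a short distance in the direction $G$, and add enough noise for the new run to avoid the old one outside $V$. The new run can then be taken from a different table.

\begin{proposition}[Splicing two runs]\label{prop:splice}
Suppose that the parametrization is $K$-hypomonotone and $\|\xi\|_2\le2\sqrt d$. Then for $0<s\le1$,
\[
\E\langle G,\xi\rangle\le Cd\Big(K\sqrt s+\big(q\,m^{-s/(16\Lambda)}\big)^{1/4}\Big).
\]
\end{proposition}

\begin{proof}[\bf Proof]
Let the \emph{first run} be the test run on $\mathcal E$. Off $\mathcal E$, let it be a \emph{void} run, which reads nothing and outputs $0$. Its output is $\xi_0=\xi\mathbf 1_{\mathcal E}$. By H\"older's inequality,
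\begin{equation}\label{eq:transfer}
\E\langle G,\xi\rangle-\E\langle G_0,\xi_0\rangle\le\|\xi\|_2\|G\|_4\,\Prob(\mathcal E^c)^{1/4}\le Cd\,(q\delta)^{1/4}.
\end{equation}
Let $\mathcal K(\cdot\mid T,y,g)$ be the law of the first run given $T$ and $(Y_0,G_0)=(y,g)$.

\emph{The second run.} Construct a Brownian motion on $[0,2s]$ with $B_s=\sqrt s\,G_0$, using a fresh bridge on $[0,s]$ and fresh increments afterwards. It is independent of $(T,Y_0)$. Solve~\eqref{eq:langevin} from $Y_0$. The solution is stationary and independent of $T$. Take a fresh $G_1\sim N(0,I_d)$, and draw the \emph{second run} from $\mathcal K(\cdot\mid T,Y_{2s},G_1)$, using fresh randomness. Call its output $\xi_1$. Given $T$, the two runs have the same law. In particular $\|\xi_1\|_2\le2\sqrt d$, and both runs agree with $T$ on $V$.

\emph{The runs are usually compatible.} Condition on $T$, and fix $v\notin V$. Each run reads $v$ with the same probability $p_v\le\delta$, and $\sum_vp_v\le q$. Let $a_v(y)$ be the probability that the first run reads $v$ given $Y_s=y$. Let $b_v(y)$ be the probability that the second does so given $Y_{2s}=y$. Both functions take values in $[0,1]$ and have $\mu$-mean $p_v$. The increments of $B$ after time $s$ are fresh, so (F3) gives
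\[
\Prob(\text{both runs read }v)=\E[a_v(Y_s)b_v(Y_{2s})]\le p_v^{2/(1+\rho)}\le p_v\,\delta^\theta,
\]
where
\[
\theta=\frac{1-\rho}{1+\rho}=\tanh\frac s{2\Lambda}\ge\frac s{4\Lambda}.
\]
Sum over $v$ and remove the conditioning. Outside an event of probability at most
\[
10q\delta+q\delta^\theta\le\beta:=11\,q\,m^{-s/(16\Lambda)},
\]
neither run is void and they share no address outside $V$. They are then compatible, and their outputs satisfy~\eqref{eq:hypo}.

\emph{Averaging the constraint.} Write
\[
\Delta=Y_{2s}-Y_0=\sqrt{2s}\,G_0+\sqrt2\,(B_{2s}-B_s)+H,\qquad H=\int_0^{2s}\nabla\log\mu(Y_t)\,dt .
\]
By stationarity and the formula for the score, $\|H\|_4\le2s\|Z\|_4/\sigma\le Cs\sqrt d$. Hence $\|\Delta\|_4\le C\sqrt{sd}$. Use~\eqref{eq:hypo} off the exceptional event and H\"older's inequality on it:
\begin{equation}\label{eq:below}
\E\langle\xi_1-\xi_0,\Delta\rangle\ge-CKsd-C\sqrt s\,d\,\beta^{1/4}.
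\end{equation}
We now estimate the two terms on the left. Since $B_{2s}-B_s$ is independent of $\xi_0$,
\[
\E\langle\xi_0,\Delta\rangle\ge\sqrt{2s}\,\E\langle G_0,\xi_0\rangle-Csd .
\]
Given $Y_{2s}$, the output $\xi_1$ is independent of $Y_0$, because $(T,G_1)$ is independent of the diffusion. By reversibility,
\[
\E[\Delta\mid Y_{2s}=y]=-\E[\Delta\mid Y_0=y]=-\E[H\mid Y_0=y].
\]
So $\E\langle\xi_1,\Delta\rangle\le\|\xi_1\|_2\|H\|_2\le Csd$. Substitute both estimates in~\eqref{eq:below}, divide by $\sqrt{2s}$, and add~\eqref{eq:transfer}.
\end{proof}

\begin{theorem}[A hypomonotone parametrization memorizes only polynomially many points]\label{thm:main}
There is $C=C(\sigma)$ with the following property. Let $P$ be a regular law on $\R^d$, let $0<\varepsilon<1$, and consider any $K$-hypomonotone implicit parametrization of cost $q$. If
\[
m\ge(2q/\varepsilon)^{CK^2/\varepsilon^2},
\]
then
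\[
\E\,\inf_\phi\mathcal L_S[\psi_\phi]\ \ge\ \mmse(P)-\varepsilon d .
\]
\end{theorem}

\begin{proof}[\bf Proof]
The objective is Borel in $(S,\phi)$, so approximate minimizers can be selected measurably (Jankov--von Neumann). It is thus enough to treat a measurable rule $\phi(S)$. If its expected objective exceeds $d$, we are done by (F1). Otherwise $\|\xi\|_2\le\|X\|_2+\sqrt d\le2\sqrt d$.

Apply Proposition~\ref{prop:splice} with $\sqrt s=c\varepsilon/K$, where $c$ is small enough that the first term is at most $\varepsilon d/(4\sigma)$. The hypothesis on $m$ gives $m^{s/(16\Lambda)}\ge(2q/\varepsilon)^{Cc^2/(16\Lambda)}$. For large $C$ the second term is then also at most $\varepsilon d/(4\sigma)$. So $2\sigma\E\langle G,\xi\rangle\le\varepsilon d$, and~\eqref{eq:identity} completes the proof.
\end{proof}

\begin{remark}\label{rem:robust}\rm
Neither rounding errors nor a bounded domain avoids the theorem. Suppose that~\eqref{eq:hypo} holds only for $y,y'\in\Omega$, and only with an extra term $-\eta\|y-y'\|$ on the right. Then $\beta$ grows by $2\mu(\Omega^c)$, and~\eqref{eq:below} acquires the term $-C\eta\sqrt{sd}$. The conclusion weakens by $C(\eta\sqrt d+d\,\mu(\Omega^c)^{1/4})$.
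\end{remark}

{\bf The exponent.} Now let $P=N(0,I_d)$ and $\gamma=\sigma^2/(1+\sigma^2)$. Then $\mmse(P)=\gamma d$ is the expected objective of the linear filter $y/(1+\sigma^2)$, which ignores $S$. If we regard the uniform law on $S$ as the data distribution, $\mathcal L_S$ is the denoising risk for a mixture of $m$ Gaussians.

Monotone maps can do far better than $\gamma d$. Let $\Pi_S$ be the projection onto the convex hull of $S$. It is $1$-Lipschitz and is the gradient of a convex function. From $\langle Y-\Pi_S(Y),X-\Pi_S(Y)\rangle\le0$ we get $\|X-\Pi_S(Y)\|^2\le\sigma\langle Z,\Pi_S(Y)-X\rangle$. By (F1),
\begin{equation}\label{eq:proj}
\E\mathcal L_S[\Pi_S]\le\sigma\,\E\max_j\langle Z,X_j\rangle\le\sigma\sqrt{2d\log m}.
\end{equation}
Take $m=\lfloor\exp(\varepsilon^2d/(2\sigma^2))\rfloor$, with $\varepsilon$ fixed and $d$ large. The projection has expected risk at most $\varepsilon d$. By Theorem~\ref{thm:main}, every monotone parametrization of cost at most $\exp(c\varepsilon^4d)$ has expected risk at least $(\gamma-\varepsilon)d$.

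We now show that $d/K^2$ is the right exponent. The construction is a deterministic version of voting by randomized smoothing~\citep{cohen}, on a ball covering like those used in locality-sensitive hashing~\citep{andoni}. Put $r=\sqrt d/10$. Let $\Omega$ be the centered ball of radius $2(1+\sigma)\sqrt d$, and let $\Gamma$ be the set of points of $d^{-1}\mathbb Z^d$ with norm at most $3\sqrt d$.

\begin{proposition}[A Lipschitz vote]\label{prop:vote}
Let $\log(60\sqrt d)\le L\le d/100$. There is an implicit parametrization of cost $d^{O(1)}e^{3L}$ in which every $\psi_\phi$ is $1200\sqrt{d/L}$-Lipschitz and bounded by $3\sqrt d$. For each labeling $a:\R^d\to\Gamma$, there is a table such that $\psi_\phi(y)=a(y)$ whenever $y\in\Omega$ and $a$ is constant on the ball of radius $r$ around $y$.
\end{proposition}

\begin{proof}[\bf Proof]
We first project the input onto $\Omega$, so assume $y\in\Omega$. Give the $r$-neighborhood of $\Omega$ its uniform probability measure. Each ball of radius $r$ centered in $\Omega$ has the same measure $\nu=e^{-O(d)}$. Put
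\[
x(y,z)=\tfrac d2\big(1-\|y-z\|^2/r^2\big).
\]
The ball $\{z:x(y,z)\ge L\}$ has measure $\nu(1-2L/d)^{d/2}\ge\nu e^{-1.1L}$. For a unit vector $u$, the cap
\[
\{z:\|z-y\|\le r,\ \langle z-y,u\rangle\ge\sqrt{6L}/10\}
\]
lies in a ball of radius $r\sqrt{1-6L/d}$, so its measure is at most $p:=\nu e^{-3L}$.

We use the relative approximation theorem~\citep{lls}. For a class of VC dimension $k$, it gives $N=O(kp^{-1}\log(1/p))$ points such that every set of measure $t$ in the class contains a fraction of them within $\frac12\max(t,p)$ of $t$. Balls and caps have VC dimension $O(d)$. Call the resulting points \emph{voters}, and put $n=N\nu=O(d^2e^{3L})$. For all $y\in\Omega$ and all $u$:
\begin{itemize}
\item at most $\frac32n$ voters are within $r$ of $y$;
\item at least $\frac12ne^{-1.1L}$ voters have $x(y,z)\ge L$;
\item at most $\frac32ne^{-3L}$ voters lie in the cap.
\end{itemize}
Give voter $z$ the weight $\kappa_z(y)=(e^{2\min(x(y,z),L)}-1)_+$. For a set $A$ of voters, put
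\[
\kappa_A=\sum_{z\in A}\kappa_z,\qquad F_A=\log(1+\kappa_A/n).
\]
Almost everywhere, $|\partial_u\kappa_z|\le200(\kappa_z+1)|\langle z-y,u\rangle|$ for voters within $r$ of $y$, and the derivative is zero for the others. Voters outside the two caps for $\pm u$ contribute at most $50\sqrt L(\kappa_A+\frac32n)$ to $|\partial_u\kappa_A|$. Those inside contribute at most $3ne^{-3L}\cdot20\sqrt d\,e^{2L}\le n$. Hence $F_A$ is $100\sqrt L$-Lipschitz on $\Omega$, for every $A$.

The table stores a label in $\Gamma$ for each voter, using $O(d\log d)$ bits; invalid strings are read as $0$. For $b\in\Gamma$, let $A(b)$ be the set of voters whose label is \emph{not} $b$. Define
\[
t_b=\big(1-2F_{A(b)}/L\big)_+,\qquad\psi_\phi=\sum_{b\in\Gamma}t_b\,b .
\]
Only the voters within $r$ of $y$ need to be read. If $t_b$ and $t_{b'}$ were both positive at $y$, with $b\ne b'$, the total weight would be less than $2ne^{L/2}$. But it is at least $\frac12ne^{-1.1L}(e^{2L}-1)\ge2ne^{L/2}$, as $L\ge4$. So at most one $t_b$ is nonzero at each point. Each $t_b$ is $200/\sqrt L$-Lipschitz with values in $[0,1]$, and the two bounds on $\psi_\phi$ follow.

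Finally, store $a(z)$ at each voter $z$. If all voters within $r$ of $y$ have label $b$, then $F_{A(b)}(y)=0$ and $\psi_\phi(y)=b$.
\end{proof}

\begin{theorem}[The price of the constraint]\label{thm:price}
There are $c_0,c,C>0$, depending only on $\sigma$, such that the following holds for large $d$. Let $P=N(0,I_d)$ and $m=\lceil e^{c_0d}\rceil$. Let $q(K)$ be the least cost of a $K$-hypomonotone implicit parametrization with $\E\inf_\phi\mathcal L_S[\psi_\phi]\le\gamma d/2$. Then for all $K\ge1$,
\[
\frac{c\,d}{K^2}-C\ \le\ \log q(K)\ \le\ \frac{C\,d}{K^2}+C\log d .
\]
The same bounds hold for $K$-Lipschitz parametrizations. For monotone maps, and for gradients of convex functions, the least cost is $2^{\Theta(d)}$.
\end{theorem}

\begin{proof}[\bf Proof]
All lower bounds follow from Theorem~\ref{thm:main} with $\varepsilon=\gamma/4$.

For bounded $K$, and for the last sentence, read $m$ points from the table and project onto their convex hull. Except with negligible probability $S$ lies in $Q$, so it can be stored to within distance $1$ in $m\,d^{O(1)}$ bits. For the rounded points, the computation leading to~\eqref{eq:proj} gives expected risk $O(\sqrt{d\log m})$. This is below $\gamma d/2$ when $c_0$ is small.

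For $K\ge12000$, use Proposition~\ref{prop:vote} with $L=\max(1200^2d/K^2,\log(60\sqrt d))$. Label $z$ by the point of $\Gamma$ nearest to the $X_j$ that maximizes $\langle z,X_j\rangle$. For small $c_0$, Gaussian tail bounds show that with probability $1-o(1)$,
\[
Y\in\Omega,\quad\max_j\|X_j\|\le2\sqrt d,\quad\langle Y,X_J\rangle\ge0.9d,\quad\max_{j\ne J}\langle Y,X_j\rangle\le0.4d .
\]
Then $\langle z,X_J-X_j\rangle\ge0.5d-4r\sqrt d>0$ whenever $j\ne J$ and $\|z-Y\|\le r$. The output is therefore within distance $1$ of $X_J$. Outputs are always bounded by $3\sqrt d$, so the expected risk is $o(d)$.
\end{proof}

\begin{remark}\rm
Good conditioning of the target does not help. For $0<\alpha\le1$, the map $\mathrm{id}+\alpha\Pi_S$ is $\nabla f$ for a convex $f$ with condition number at most $1+\alpha$. If $\psi_\phi$ is monotone, then $(\psi_\phi-\mathrm{id})/\alpha$ is $(1/\alpha)$-hypomonotone. So a monotone parametrization that approximates every such $\nabla f$ within $c\alpha\sqrt d$, in $L^2$ of the corresponding mixture, has cost at least $c\exp(c\alpha^2d)$.
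\end{remark}

{\bf The randomized alternative.} A map can be defined exactly from $\phi$ and yet be evaluated by Monte Carlo; Gaussian smoothing is a familiar example. A \emph{randomized} implicit parametrization assigns a nonrandom map $\psi_\phi$ to each table, and comes with a randomized procedure that computes $\psi_\phi(y)$ accurately with high probability, for every $\phi$ and every $y\in Q$. By Remark~\ref{rem:robust}, allowing a small numerical error gains nothing. Allowing randomness removes the obstruction.

We use two results from complexity theory. Combining them is a standard device, as in~\citep{bfls,bghsv06}.

\begin{itemize}
\item \emph{Local decoding}~\citep{bfls,stv}. There are a constant $\eta_0>0$, a polynomial-time binary encoder $\Enc$, and a randomized decoder that runs in time polylogarithmic in the message length. Given $i$ and access to a word within relative distance $\eta_0$ of $\Enc(u)$, the decoder returns $u_i$ with probability at least $2/3$.

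\item \emph{Proofs of proximity}~\citep{bghsv05}. Every $\mathsf{NP}$ language of pairs $(e,x)$ has a randomized verifier that is given $e$ and $|x|$, queries $x$ and a proof string, and runs in time $\mathrm{poly}(|e|,\log|x|)$. If $(e,x)$ is in the language, some proof is always accepted. If $x$ is at relative distance more than $\eta_0$ from every $x'$ with $(e,x')$ in the language, each proof is accepted with probability at most $1/2$.
\end{itemize}

A sharp test of the table would leave the map undefined on borderline tables. We instead let the acceptance probability select a point on a path of valid maps.

\begin{theorem}[Randomized parametrization of general constraints]\label{thm:mc}
Let $n=n(d)>d$ be an integer polynomial. Suppose that each $w\in\{0,1\}^{2^n}$ specifies an $n$-Lipschitz map $g_w:[0,1]\times Q\to\R^d$ with $g_w(0,\cdot)=0$. Suppose that one algorithm, given $d$ and $w$, evaluates $g_w$ to $b$ bits at $b$-bit points in time $\mathrm{poly}(2^n,b)$. Then there is a randomized implicit parametrization such that:
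\begin{itemize}
\item[(a)] every $\psi_\phi$ equals $g_w(\lambda,\cdot)$ for some $w$ and $\lambda$;
\item[(b)] every $g_w(1,\cdot)$ equals some $\psi_\phi$;
\item[(c)] $\psi_\phi(y)$ is computed within $1/n$, with probability at least $1-2^{-n}$, in time $\mathrm{poly}(d)$.
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof]
Take a dyadic grid in $[0,1]\times Q$ with mesh between $1/(4n^3)$ and $1/(2n^3)$. Let $u_w$ consist of $w$, followed by the values of $g_w$ on the grid, computed to accuracy $1/(4n)$ in a fixed format. Its length is between $2^n$ and $2^{\mathrm{poly}(d)}$, and it can be computed from $w$ in time polynomial in that length. So the pairs $(d,\Enc(u_w))$ form an $\mathsf{NP}$ language.

Read the table as a word $x$ followed by a proof, and let $p$ be the probability that the verifier accepts. If $p>1/2$, then $x$ is within $\eta_0$ of some $\Enc(u_w)$, and this $w$ is unique by the decoding guarantee. Otherwise let $w$ be the zero string. Define
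\[
\lambda=(4p-3)_+,\qquad\psi_\phi=g_w(\lambda,\cdot).
\]
Neither $w$ nor $\lambda$ depends on $y$, which gives (a). An exact codeword with a correct proof has $p=1$, which gives (b).

For (c), run the verifier $\mathrm{poly}(n)$ times to obtain $\hat p$ with $|\hat p-p|\le1/(16n^2)$, except with probability $2^{-n-1}$. Put $\hat\lambda=(4\hat p-3)_+$. If $\hat\lambda=0$, return $0$; the error is at most $n\lambda\le1/(4n)$. Otherwise $p>1/2$, and we decode the entry of $u_w$ at the grid point nearest to $(\hat\lambda,y)$. Majority votes make the probability of a decoding error at most $2^{-n-1}$. The errors due to $\hat\lambda$, the grid and the rounding are each at most $1/(4n)$.
\end{proof}

For a constraint that is preserved under scaling by $\lambda\in[0,1]$, one can take $g_w(\lambda,y)=\lambda f_w(y)$. Here the $f_w$ are any valid maps, with polynomially bounded values and Lipschitz constants, that can be computed in exponential time. The next example uses a different path.

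\begin{corollary}\label{cor:bayes}
Let $\sigma$ be rational and let $\eta$ be an inverse polynomial in $d$. There is a randomized implicit parametrization, evaluated within $\eta$ in polynomial time, in which every $\psi_\phi$ is exactly the Bayes denoiser of a law on $Q$. The Bayes denoiser of every law on $Q$ is within $\eta$ of some $\psi_\phi$, uniformly on $Q$.
\end{corollary}

\begin{proof}[\bf Proof]
Let $w$ list positive integer weights on a grid of mesh $h$ in $Q$, and let $X$ have the normalized law. Take for $g_w(\lambda,\cdot)$ the Bayes denoiser of $\lambda X$:
\[
g_w(\lambda,y)=\lambda\,\frac{\E[Xe^{U}]}{\E[e^{U}]},\qquad U=\frac{\lambda\langle X,y\rangle-\lambda^2\|X\|^2/2}{\sigma^2}.
\]
Here $X$, $U$ and the first derivatives of $U$ are bounded by $\mathrm{poly}(d)$. The derivatives of the ratio in $(\lambda,y)$ are posterior covariances of these quantities, so $g_w$ is $\mathrm{poly}(d)$-Lipschitz.

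Rounding an arbitrary law on $Q$ to the grid changes the ratio by at most $h\cdot\mathrm{poly}(d)$. Changing the law by $\zeta$ in total variation changes it by at most $\zeta e^{\mathrm{poly}(d)}$. So $h=1/\mathrm{poly}(d)$ and weights of $\mathrm{poly}(d)$ bits give accuracy $\eta$. The list has length $2^{\mathrm{poly}(d)}$. After padding it, Theorem~\ref{thm:mc} applies with a large enough polynomial $n$.
\end{proof}

{\bf Denoising autoencoders.} The critique of denoising autoencoders in~\citep{saremi} concerns the symmetry of their Jacobians, and the remedy offered there is a dual network. Theorem~\ref{thm:price} shows where that remedy ends. Symmetry costs $O(d\log d)$ bits per input, and adding positivity raises the cost to $2^{\Omega(d)}$. A deterministic monotone construction of polynomial cost already fails on mixtures with polynomially many components, whose Bayes denoisers are gradients of a single log-sum-exp layer.

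The table can also be read as the list of \emph{parameters} of a denoiser, with $q$ the number of parameter bits active on one input. Consider a mixture of experts or a retrieval model that is monotone or $K$-Lipschitz for all values of its parameters. By Theorem~\ref{thm:main}, it memorizes at most $(2q)^{O(K^2)}$ samples of a regular law at fixed accuracy, whatever its total size. This is a counterpart, for active parameters, of the law of robustness~\citep{bubeck}, which bounds their total number. The proof gives a little more. Under the hypothesis of Theorem~\ref{thm:main}, if training brings the expected objective down to $\mmse(P)$, then~\eqref{eq:identity} yields
\[
\E\|\psi_{\phi(S)}(Y)-D(Y)\|^2\le\varepsilon d .
\]
On noisy copies of its own training points, such a model has to behave like the population denoiser.

{\bf Discussion.} We close with what is settled and what is left.
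\begin{itemize}
\item[(i)] For deterministic evaluation, the problem of universal approximation with implicit parametrization has a negative answer at subexponential cost, already for the constraint that every optimal denoiser satisfies. For Monte Carlo evaluation it has a positive answer for all the constraints covered by Theorem~\ref{thm:mc}.

\item[(ii)] The two answers differ in the order of the quantifiers. In Theorem~\ref{thm:mc} the random bits are drawn after $\phi$ is chosen. If they are fixed beforehand, the procedure is deterministic, and Remark~\ref{rem:robust} shows that some network then breaks the guarantee of Corollary~\ref{cor:bayes}.

\item[(iii)] We have counted calls to the dual network and ignored its size. This strengthens the lower bounds, but it means that Theorem~\ref{thm:mc} does not promise a small or trainable $\phi$. Architectures that restrict their weights and read all of them, such as those of~\citep{icnn,gradnet}, remain universal, with a cost $q$ that grows with the network.

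\item[(iv)] The maps of Proposition~\ref{prop:vote} need not be gradients. We do not know whether $d/K^2$ remains the right exponent for large $K$ when symmetry and~\eqref{eq:hypo} are imposed together.
\end{itemize}

\end{document}
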